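# Brownian Motion Controllers Destabilize Wide GANs at Small Gain and Stabilize Them at Large Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brownian motion controller (BMC) of Luo et al. (2023) has two forms. The form with a stability proof perturbs the state and must be centered at the equilibrium. The form proposed for general GANs multiplies penalties on the discriminator's output by white noise. We ask whether this second form stabilizes training, and find a phase transition in its gain $\varrho$. For wide, randomly coupled Wasserstein GANs at small gain, the Lyapunov exponent at equilibrium is $(\frac14\operatorname{Var}M+o(1))\varrho^2$. Here $\operatorname{Var}M$ is the variance of the eigenvalues of the second-moment matrix of the discriminator's features. Thus any fixed anisotropy makes convergence to that equilibrium an event of probability zero. At large gain, stability holds for every well-conditioned coupling and feature matrix, with rate at least of order $\log\varrho/\varrho^2$. Both ranges of gain are independent of the width.

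## 1. Introduction

**Table 1.** Behavior of BMC. Rows 2–6 concern the objective form with the Wasserstein loss.

| Setting | Gain | Equilibrium | Exponent |
|---|---|---|---|
| State form, Dirac-GAN (Luo et al., 2023) | above a threshold | attracting | negative |
| Dirac-GAN in $\mathbb R$ | small | attracting | $\approx-c^4\varrho^2/8$ |
| A Dirac-GAN in $\mathbb R^3$ | small | repelling | at least $\approx\varrho^2/8$ |
| Isotropic features, $M=mI$ | small | attracting | $\approx-m^2\varrho^2/8$ |
| **Wide anisotropic GANs** | **small** | **repelling** | $\approx\varrho^2\operatorname{Var}(M)/4$ |
| **Well-conditioned GANs of any width** | **large** | **attracting** | at most $\approx-8\gamma\log\varrho/\varrho^2$ |

Generative adversarial networks (GANs) are trained by letting two players follow their gradients. Near an equilibrium the resulting flow rotates, and it need not converge (Mescheder et al., 2018).

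Luo et al. (2023) proposed to remove the oscillation with noise of mean zero. Their *state form* of BMC adds $\varrho_1X\,dB_1+\varrho_2|X|^\beta X\,dB_2$ to the dynamics, where $X$ is the displacement from equilibrium. For general GANs this displacement is unknown, so they pass to an *objective form*, in which white noise multiplies powers of the discriminator's output. They support the objective form by experiments.

This passage changes the controller. To first order, the objective form leaves the generator without noise, and it perturbs the discriminator through a matrix $M$ determined by the data. Does the stabilizing effect survive?

We show that the answer depends on both width and gain:

- At small gain we compute the Lyapunov exponent of wide games, with an error estimate uniform in the width (Theorem 6.2). For anisotropic features the controller's contribution is positive, although it is negative in dimension one.
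- At large gain we prove exponential stability, with a threshold and a rate that do not depend on the width (Theorem 6.3).
- We exhibit a GAN with the logistic loss that is stable without control, unstable at an intermediate gain, and stable again at large gain (Corollary 7.1).

## 2. Related Work

**Local Analysis of GANs.** Nagarajan & Kolter (2017) and Mescheder et al. (2018) linearize training at a realizable equilibrium, as we do. Xu et al. (2020) and Luo et al. (2026) design deterministic controllers. Wang & Chizat (2023) study deterministic games whose coupling has uniformly random singular vectors, and show that average curvature governs convergence. We use their random model, and the damping term in Theorem 6.2 corresponds to their result.

**Randomness in Games.** Sampling noise can make the extragradient method diverge (Chavdarova et al., 2019). Designed negative stepsizes can make gradient descent-ascent converge (Shugart & Altschuler, 2025). Neither work treats a penalty modulated by white noise.

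**Stabilization by Noise.** Classical results include Arnold et al. (1983), Mao (1994) and, for companion-form systems, Kao & Wihstutz (1994). They construct a suitable noise, whereas our noise matrix is singular and prescribed by the data. In dimension one our linear system is an oscillator with random damping, whose exponent is known exactly (Leprovost et al., 2006). We claim no novelty for that case.

**Asymptotics of Lyapunov Exponents.** The closest results are weak-noise expansions for planar systems (Auslender & Milstein, 1982), for two coupled oscillators (Ariaratnam & Xie, 1992; Deng et al., 2014), and for random group actions in a fixed dimension (Sadel & Schulz-Baldes, 2010). Hairer & Stacy (2026) obtain asymptotics and phase transitions under slow Ornstein–Uhlenbeck forcing, also in a fixed dimension. Newman (1986) has formulas in every dimension, for noise that is isotropic at each step.

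Our system has a single Brownian motion, one fixed noise matrix, and frequency gaps that vanish as the width grows. To our knowledge, no expansion uniform in the dimension was available in this situation, and the objective form of BMC had not been analyzed.

## 3. Formulating the Controlled Training as a Dynamical System

Let $D_\phi$, $\phi\in\mathbb R^n$, be the discriminator and $G_\theta$, $\theta\in\mathbb R^d$, the generator. We call $n$ the width. Write $D_r=D_\phi(x)$ for a data point $x\sim p$, and $D_g=D_\phi(G_\theta(z))$ for an independent latent $z$. The players maximize
$$L_D=\mathbb E\,h_1(D_r)+\mathbb E\,h_2(D_g),\qquad L_G=\mathbb E\,h_3(D_g).$$
The population gradient flow of the modified objectives in Luo et al. (2023, Sec. 6) is the Itô system
$$
\begin{aligned}
d\phi&=\nabla_\phi L_D\,dt+\varrho_1\nabla_\phi\mathbb E[\tfrac12D_r^2]\,dB_1+\varrho_2\nabla_\phi\mathbb E[\tfrac14D_r^4+\tfrac12D_r^2D_g^2]\,dB_2,\\
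d\theta&=\nabla_\theta L_G\,dt+\varrho_1\nabla_\theta\mathbb E[\tfrac12D_g^2]\,dB_1+\varrho_2\nabla_\theta\mathbb E[\tfrac14D_g^4+\tfrac12D_r^2D_g^2]\,dB_2,
\end{aligned}\tag{1}
$$
where $B_1,B_2$ are independent scalar Brownian motions. Define the features $\psi=\nabla_\phi D_\phi|_{\phi=0}$, and put
$$M=\mathbb E_p[\psi\psi^\top],\qquad r(\theta)=h_1'(0)\big(\mathbb E\,\psi(G_\theta(z))-\mathbb E_p\psi\big),\qquad \kappa=-h_1''(0)-h_2''(0).$$

**Assumption 3.1.** The expectations above are smooth in $(\phi,\theta)$ and may be differentiated under the integral. Moreover:

1. $D_0\equiv0$, $\;h_1'(0)=-h_2'(0)=h_3'(0)>0$, and $\kappa\ge0$.
2. $G_{\theta_*}(z)$ has law $p$, and the Jacobian $r'(\theta_*)$ has rank $n$.

The Wasserstein loss has $\kappa=0$ and the logistic loss has $\kappa=\frac12$. The rank condition says that the generator can move every feature mean.

Set $A=(r'(\theta_*)r'(\theta_*)^\top)^{1/2}$, $y=A^{-1}r(\theta)$ and $X=(\phi,y)$. Every point with $X=0$ is an equilibrium of (1). Near $(0,\theta_*)$, Taylor's formula gives
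$$\nabla_\phi L_D=-Ay-\kappa M\phi+o(|\phi|),\qquad \nabla_\theta L_G=r'(\theta)^\top\phi+O(|\phi|^2).$$
The first noise coefficient in (1) is $\varrho_1M\phi+O(|\phi|^2)$, and the other three are $O(|\phi|^2)$. So, up to drift and diffusion coefficients of size $o(|X|)$, the process $X$ solves
$$
dX=\left[R-\begin{pmatrix}\kappa M&0\\0&0\end{pmatrix}\right]X\,dt+\varrho SX\,dB,\qquad
R=\begin{pmatrix}0&-A\\A^\top&0\end{pmatrix},\quad S=\begin{pmatrix}M&0\\0&N\end{pmatrix},\tag{2}
$$
with $\varrho=\varrho_1$ and $N=0$. We study (2) for square $A$ and symmetric $M,N$. This includes the linearized state form, which has $S=I$.

## 4. Preliminary

### 4.1 Stability Analysis

Let $\mathcal L$ be the generator of (2). Call a smooth function $V$ on $\mathbb R^{2n}\setminus\{0\}$ *logarithmic* if $V(sx)=V(x)+\log s$ for all $s>0$. With $V$ ranging over such functions, define
$$\lambda^-=\sup_V\inf_x\mathcal LV(x),\qquad \lambda^+=\inf_V\sup_x\mathcal LV(x).$$
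The difference $V-\log|x|$ is bounded, and the martingale part of $V(X_t)$ has a bounded integrand. Hence every nonzero solution of (2) satisfies
$$\lambda^-\le\liminf_{t\to\infty}\frac{\log|X_t|}t\le\limsup_{t\to\infty}\frac{\log|X_t|}t\le\lambda^+\quad\text{a.s.}$$
In particular, the top Lyapunov exponent lies in $[\lambda^-,\lambda^+]$.

**Definition 4.1.** The equilibrium $(0,\theta_*)$ of (1) is

1. **repelling** if it has a neighborhood such that, from every initial point with $X\ne0$, the probability of staying in that neighborhood from some time on is zero;
2. **attracting at rate $a$** if, with probability tending to one as the initial point tends to $(0,\theta_*)$, the trajectory converges and $|X_t|=O(e^{-at})$.

**Proposition 4.2.** (Proof in Appendix A) *Let Assumption 3.1 hold and let $\varrho_2$ be arbitrary. If $\lambda^->0$, the equilibrium is repelling. If $\lambda^+<0$, it is attracting at every rate $a\in(0,-\lambda^+)$.*

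Transfer principles of this kind are standard; see Khasminskii (2012) and Benaïm (2018).

### 4.2 Averaging over the Rotation

Put $H=\varrho^{-2}\operatorname{diag}(\kappa M,0)$. Then $\mathcal L=\mathcal L_0+\varrho^2\mathcal L_1$, where
$$\mathcal L_0V=Rx\cdot\nabla V,\qquad \mathcal L_1V=-Hx\cdot\nabla V+\tfrac12\nabla^2V[Sx,Sx].$$
With the notation $\langle Y\rangle=x^\top Yx/|x|^2$, we have
$$\mathcal L_0\log|x|=0,\qquad \mathcal L_1\log|x|=-\langle H\rangle+\tfrac12\langle S^2\rangle-\langle S\rangle^2.\tag{3}$$
For $T>0$ write $\overline f(x)=T^{-1}\int_0^Tf(e^{tR}x)\,dt$. Let $\|f\|_{C^2}$ bound the operator norms of the first two derivatives of $f$ at unit vectors. The next lemma is an instance of the perturbed test function method (Papanicolaou et al., 1977).

**Lemma 4.3.** (Proof in Appendix A) *Let $V$ be logarithmic with $\mathcal L_0V=0$, and let $f=\mathcal L_1V$. Then*
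$$\inf\overline f-CT\varrho^2\|f\|_{C^2}\le\frac{\lambda^-}{\varrho^2}\le\frac{\lambda^+}{\varrho^2}\le\sup\overline f+CT\varrho^2\|f\|_{C^2},$$
*where $C$ depends only on upper bounds for $\|S\|$ and $\|H\|$.*

## 5. Stability Analysis for Dirac-GANs

Take $p=\delta_c$ with $c\in\mathbb R^n$, the discriminator $D_\phi(x)=\phi^\top x$, and the generator $G_\theta=A\theta$ with $A$ positive diagonal. With the Wasserstein loss, $M=cc^\top$ and $\kappa=0$.

**Proposition 5.1.** (Proof in Appendix A) *As $\varrho\to0$:*

1. *If $n=1$, then $\lambda^\pm=-c^4\varrho^2/8+O(\varrho^4)$.*
2. *If $n=3$, $c=(1,1,1)$ and $A=\operatorname{diag}(1,4,10)$, then $\lambda^-\ge\varrho^2/8-O(\varrho^4)$.*

So a weak controller stabilizes the usual Dirac-GAN when $c\neq0$, but it can already fail in dimension three.

## 6. Stability Analysis for General GANs

### 6.1 Small Gain Destabilizes Wide GANs

Write $\tau(M)=\frac1n\operatorname{tr}M$ and $\operatorname{Var}M=\tau(M^2)-\tau(M)^2$. We consider a sequence of systems (2) indexed by $n$, and fix $C_0>1$.

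**Assumption 6.1.**

1. $M,N$ are deterministic, $\|M\|,\|N\|\le C_0$, and $\operatorname{Var}M+\operatorname{Var}N\ge1/C_0$.
2. $A=U\operatorname{diag}(\omega_1,\dots,\omega_n)U'^\top$, with $U,U'$ independent and Haar distributed on $SO(n)$.
3. The $\omega_i\in[1/C_0,C_0]$ are deterministic, and their empirical law converges weakly to a law without atoms.

No gap or nonresonance condition is imposed on the frequencies $\omega_i$. When $N=0$, an orthogonal change of $y$ removes $U'$, so only the law of $AA^\top$ matters.

**Theorem 6.2.** (Proof in Appendix B) *Let Assumption 6.1 hold. For every $\varepsilon>0$ there are $\varrho_0,c_0>0$, independent of $n$, with the following property. For all large $n$, with probability at least $1-e^{-c_0n}$ over $A$,*
$$\left|\lambda^\pm-\varrho^2\left(\frac{\operatorname{Var}M+\operatorname{Var}N}4-\frac{\tau(M)\tau(N)}2\right)+\frac\kappa2\tau(M)\right|\le\varepsilon\varrho^2\tag{4}$$
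*simultaneously for all $0<\varrho\le\varrho_0$ and $0\le\kappa\le C_0\varrho^2$.*

The only term through which noise can stabilize is $-\frac12\tau(M)\tau(N)$, and it requires noise on both players. For the state form, with $M=N=I$ and $\kappa=0$, that term gives the exact exponent $-\varrho^2/2$. The objective form has $N=0$, which leaves
$$\lambda^\pm\approx\frac{\varrho^2}4\operatorname{Var}M-\frac\kappa2\tau(M).$$

The lower bound on the variance cannot be dropped. If $M=mI$, $N=0$ and $\kappa=0$, the system splits into $n$ planar systems, each with exponent $-m^2\varrho^2/8+O(\varrho^4)$. The wide limit is therefore discontinuous at isotropy.

The proof explains this jump. The stabilizing term $-m^2\varrho^2/8$ is present only while the energy is concentrated near one frequency. Any fixed anisotropy keeps spreading the energy over all frequencies.

### 6.2 Large Gain Stabilizes at Every Width

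**Theorem 6.3.** (Proof in Appendix C) *Let $N=0$ and $0\le\kappa\le C_0$. Suppose that the eigenvalues of $M$ and the singular values of $A$ lie in $[1/C_0,C_0]$. Put $\gamma=\lambda_{\min}(A^\top M^{-2}A)$. For every $\varepsilon>0$ there is $\varrho_*$, depending only on $\varepsilon$ and $C_0$, such that*
$$\lambda^+\le-(8-\varepsilon)\,\gamma\,\frac{\log\varrho}{\varrho^2}\qquad\text{for all }\varrho\ge\varrho_*.$$

Here $A$ is deterministic and $n$ is arbitrary. Strong noise holds the discriminator near zero, apart from short excursions that push the generator toward equilibrium. Excursions of all scales contribute equally, which produces the logarithm.

## 7. Evaluation on an Explicit GAN

Let $n$ be even and $p=\mathcal N(0,M)$, where half of the eigenvalues of $M$ equal $1$ and half equal $3$. Thus $\tau(M)=2$ and $\operatorname{Var}M=1$. Take
$$D_\phi(x)=\phi^\top x,\qquad G_\theta(z)=M^{1/2}z+sW\theta,\qquad z\sim\mathcal N(0,I),$$
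where $s>0$ and $W\in\mathbb R^{n\times2n}$ has independent $\mathcal N(0,1/n)$ entries. At each equilibrium $\{\phi=0,\ W\theta=0\}$ the generator reproduces the data exactly.

**Corollary 7.1.** (Proof in Appendix D) *Each statement below holds for all these equilibria and all $\varrho_2$, with probability tending to one over $W$ as $n\to\infty$. No threshold depends on $n$.*

1. *Take the Wasserstein loss and $s=1$. There are $0<\varrho_-<\varrho_+$ such that the equilibria are repelling for $0<\varrho_1\le\varrho_-$ and attracting for $\varrho_1\ge\varrho_+$.*
2. *Take the logistic loss. Fix a positive $\varrho_1\ne\sqrt2$, and then a sufficiently large $s$. The equilibria are attracting if $\varrho_1<\sqrt2$ and repelling if $\varrho_1>\sqrt2$. For the same $s$, they are attracting at gain zero and at all sufficiently large gains.*

*In the repelling cases, training started outside the equilibrium set converges to a point of that set with probability zero.*

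## 8. Conclusion and Discussion

The two forms of BMC behave differently. At small gain, the objective form raises the exponent of a wide GAN by one quarter of the spectral variance of its features, times $\varrho^2$. This can destroy convergence that was already present. Isotropic features or a sufficiently large gain restore local stability.

**Limitations.** We treat continuous-time population gradients, and Assumption 3.1 requires $d\ge n$. The experiments of Luo et al. (2023) use Adam and minibatches over a finite horizon, so our theorems do not contradict them. The stability obtained from Theorem 6.3 is local, and we prove no matching lower bound on that exponent.

**Possible Future Directions.** We do not know whether the exponent of a wide Wasserstein GAN changes sign exactly once. The case $d<n$, in which some discriminator directions do not rotate, is also open.

## Appendix A: Proofs for Sections 4 and 5

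**Proof of Proposition 4.2.** On compact sets of parameters, all coefficients of (1) are $O(|X|)$. So $\log|X|$ has locally bounded drift and diffusion, and $X$ cannot reach $0$ in finite time. An exploding trajectory counts as not converging.

A logarithmic $V$ satisfies $\nabla V=O(|x|^{-1})$ and $\nabla^2V=O(|x|^{-2})$. Therefore, near $(0,\theta_*)$, the process $V(X_t)$ under (1) has drift $\mathcal LV(X_t)+o(1)$ and a bounded diffusion coefficient.

Suppose $\lambda^->0$. Choose $V$ and a bounded neighborhood $\mathcal O$ on which this drift is at least some $a>0$. The martingale part accumulated inside $\mathcal O$ is $o(t)$ a.s. On the event of staying in $\mathcal O$ from some time on, we get $V(X_t)\to+\infty$ a.s. Since $V(X)$ is bounded above on $\mathcal O$, this event is null.

Suppose $0<a<a'<-\lambda^+$. Choose $V$ and $\mathcal O$ so that the drift is at most $-a'$. Let $m_t$ be the martingale part, stopped on leaving $\mathcal O$. By the exponential martingale inequality, $\xi=\sup_t(m_t-(a'-a)t)$ has an exponential tail, uniformly in the initial point. Until exit,
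$$|X_t|\le Ce^\xi|X_0|e^{-at}.$$
Stop also when $|X_t|$ reaches $|X_0|^{1/2}e^{-at}$. The probability of this second kind of stop tends to zero with $|X_0|$.

Before stopping, the coefficients of (1) are $O(|X_0|^{1/2}e^{-at})$. So the stopped trajectory converges. By Doob's inequality, its probability of leaving $\mathcal O$ tends to zero as the initial point tends to $(0,\theta_*)$. ∎

**Proof of Lemma 4.3.** The function $g(x)=\int_0^T(1-t/T)f(e^{tR}x)\,dt$ is homogeneous of degree zero. Integration by parts gives $\mathcal L_0g=\overline f-f$, so
$$\mathcal L(V+\varrho^2g)=\varrho^2\overline f+\varrho^4\mathcal L_1g.$$
Since $e^{tR}$ is orthogonal, $|\mathcal L_1g|\le CT\|f\|_{C^2}$. ∎

**Proof of Proposition 5.1.** Apply Lemma 4.3 to $V=\log|x|$, with $T$ a period of the rotation.

For $n=1$ and $|x|=1$, formula (3) gives $f=c^4(\frac12\phi^2-\phi^4)$. Its average is $c^4(\frac14-\frac38)=-c^4/8$.

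For $n=3$, we have $f=\frac32u^2-u^4$ with $u=c^\top\phi$. Along an orbit on the unit sphere, $u=\sum_i\sqrt{e_i}\cos(\omega_it+\alpha_i)$, where $\sum e_i=1$ and $\omega=(1,4,10)$. The nonzero frequencies of $u^2$ are $2,8,20,5,11,14,3,9,6$, which are distinct. With $\sigma=\sum e_i^2\ge\frac13$, it follows that
$$\overline{u^2}=\tfrac12,\qquad \overline{u^4}=\tfrac38\sigma+\tfrac34(1-\sigma).$$
Hence $\overline f=\frac38\sigma\ge\frac18$. ∎

## Appendix B: Proof of Theorem 6.2

Constants $C,c$ depend only on $C_0$. Constants in $O_K(\cdot)$ may also depend on $K$ and the limiting frequency law, but not on $n$.

After an orthogonal change of coordinates,
$$A=\operatorname{diag}(\omega_i),\qquad S=\operatorname{diag}(U^\top MU,\,U'^\top NU'),\qquad H=\kappa\varrho^{-2}H_0,$$
where $H_0=\operatorname{diag}(U^\top MU,0)$. Now $R$ is deterministic. Write $x_t=e^{tR}x$ and $J=\operatorname{diag}(I,-I)$.

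### B.1 Frequency Bands

For an integer $K\ge2$, divide $[1/C_0,C_0]$ into $K$ consecutive intervals of limiting mass $1/K$. Nonadjacent intervals are a positive distance apart. Let $P_k$ project onto the coordinates $(\phi_i,y_i)$ with $\omega_i$ in the $k$th interval. It has rank $(2+o(1))n/K$ and commutes with $R$ and $J$. Put
$$p_k=\langle P_k\rangle,\qquad p_*=\max_kp_k,\qquad j_k=\langle JP_k\rangle,\qquad j=\sum_kj_k.$$

Along an orbit on the unit sphere, the energies $e_i=\phi_i^2+y_i^2$ and the $p_k$ are constant. Also $j_k=\sum_ie_i\cos(2\omega_it+\alpha_i)$, with the sum over band $k$. Integrating the cosines and their products gives
$$\overline{j_k}=O(1/T),\qquad |\overline{j_kj_l}|\le p_kp_l\mathbf 1_{|k-l|\le1}+O_K(1/T).\tag{5}$$

### B.2 Time Averages Are Uniformly Close to Expectations

We use concentration on $SO(n)^2$ (Meckes, 2019, Theorem 5.17). If $n\ge3$ and $F(U,U')$ is $\ell$-Lipschitz for the Hilbert–Schmidt metric, then
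$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-cnt^2/\ell^2}.\tag{6}$$

**Lemma B.1.** *Let $Y(U,U')$ be a $2n\times2n$ matrix with $\|Y\|\le C$ that is $C$-Lipschitz in Hilbert–Schmidt norm. Given $\eta\in(0,1)$, there is $T_0$ such that for each $T\ge T_0$ and all large $n$,*
$$\sup_{|x|=1}\overline{|\langle Y-\mathbb EY\rangle|}\le C'\eta$$
*outside an event of probability exponentially small in $n$. Here $C'$ depends only on $C$.*

*Proof.* We split vectors into sparse and spread parts, in the spirit of Rudelson & Vershynin (2008). In this proof use $Q$ bands, with $Q$ chosen below. Call a vector in the unit ball *spread* if $|P_kx|^2\le Q^{-1/2}$ for all $k$. Call it *sparse* if it is supported on at most $Q^{1/2}$ bands. Every unit vector is the sum of one vector of each kind.

For $x,x'$ in the unit ball, let
$$F_{x,x'}=\frac1T\int_0^T|x_t^\top(Y-\mathbb EY)x_t'|\,dt.$$
This is subadditive and $2C$-Lipschitz in each of $x,x'$. Applying (6) at each fixed $t$ gives $\mathbb EF_{x,x'}=O(n^{-1/2})$. As a function of $(U,U')$, its squared Lipschitz constant is at most $C^2$ times
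$$\sup_{|\sigma(t)|\le1}\Big\|\frac1T\int_0^T\sigma(t)\,x_tx_t'^\top dt\Big\|_{HS}^2\le\frac1{T^2}\int_0^T\!\!\int_0^T|x_t\cdot x_s|\,|x_t'\cdot x_s'|\,dt\,ds.\tag{7}$$

We have $x_t\cdot x_s=\sum_ie_i\cos\omega_i(t-s)$. If $x$ is spread, the computation behind (5) bounds the mean square of this quantity by $3Q^{-1/2}+O_Q(1/T)$. So for large $T$, (7) is at most $2Q^{-1/4}$ whenever either vector is spread. It is always at most $1$.

Every subset of the unit ball of $\mathbb R^m$ contains an $\eta$-net of size at most $(3/\eta)^m$. Take such nets for the ball and for the spread vectors. By (6), for large $n$, the probability that $F>2\eta$ at some pair of net points with a spread member is at most
$$4(3/\eta)^{4n}\exp(-cn\eta^2Q^{1/4}).$$
The sparse vectors lie in at most $2^Q$ subspaces of dimension at most $3n/\sqrt Q$. For pairs of sparse vectors the corresponding probability is at most
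$$2\cdot4^Q(3/\eta)^{6n/\sqrt Q}\exp(-cn\eta^2).$$
Both bounds are exponentially small once $Q=Q(\eta)$ is large. Lipschitz continuity in $x,x'$ and subadditivity finish the proof. ∎

Return to $K$ bands, and put
$$a=\frac{\tau(M)+\tau(N)}2,\qquad b=\frac{\tau(M)-\tau(N)}2,\qquad h=\frac{\kappa\tau(M)}{2\varrho^2},$$
$$v=\frac{\operatorname{Var}M+\operatorname{Var}N}2,\qquad v'=\frac{\operatorname{Var}M-\operatorname{Var}N}2.$$

Let $W=U^\top MU-\tau(M)I$. Its law is invariant under conjugation by signed permutations of determinant one. For large $n$ this gives $\mathbb EW=0$ and $\mathbb EW_{il}W_{li'}=0$ for $i\ne i'$. It also shows that all off-diagonal entries have the same second moment, and that $\sum_l\mathbb EW_{il}^2=\operatorname{Var}M$. By (6), $\mathbb EW_{ii}^2=O(1/n)$. So for any coordinate projection $\Pi$,
$$\mathbb E[W\Pi W]=\operatorname{Var}(M)\,\tau(\Pi)I+O(1/n)$$
in operator norm. The same holds for $N$.

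Apply Lemma B.1 to the $3K$ matrices $P_kS$, $SP_kS$ and $P_kH_0$. None of them depends on $\varrho$ or $\kappa$. We obtain
$$
\begin{aligned}
\langle P_kS\rangle&\simeq ap_k+bj_k,\\
\langle P_kH\rangle&\simeq h(p_k+j_k),\\
\langle SP_kS\rangle&\simeq(a^2+b^2)p_k+2ab\,j_k+(v+v'j)/K.
\end{aligned}\tag{8}
$$
Here $\simeq$ means that the absolute difference has time average $O_K(\eta)$, uniformly in $x$. We take $T\ge1/\eta$, so that the errors in (5) are also $O_K(\eta)$.

### B.3 The Upper Bound

Sum (8) over $k$ and insert the result into (3). By (5),
$$\overline{\mathcal L_1\log|x|}=\Lambda-b^2\,\overline{j^2}+O_K(\eta),\qquad 0\le\overline{j^2}\le3p_*+O_K(\eta),\tag{9}$$
where $\Lambda=\frac12(v+b^2-a^2)-h$. The value asserted in (4) is $\varrho^2\Lambda$. Dropping the term $-b^2\overline{j^2}$ will give the upper bound.

### B.4 The Lower Bound

The loss in (9) occurs when the energy concentrates in one band. This resembles the competition between condensation and redistribution in Bouchaud & Mézard (2000). We compensate for the loss with the entropy
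$$\Psi=\sum_k(p_k+1/K)\,g_k,\qquad g_k=\log(p_k+1/K).$$
It is smooth and homogeneous of degree zero, and $\mathcal L_0\Psi=0$.

Put $q_k=\langle P_kS\rangle-p_k\langle S\rangle$. Itô's formula for a quotient, together with $\sum p_k=1$, gives
$$\mathcal L_1p_k=\langle SP_kS\rangle-p_k\langle S^2\rangle-2\big(\langle P_kH\rangle-p_k\langle H\rangle\big)-4\langle S\rangle q_k,$$
$$\mathcal L_1\Psi=\sum_kg_k\,\mathcal L_1p_k+2\sum_k\frac{q_k^2}{p_k+1/K}.$$
At a unit vector, Cauchy–Schwarz gives $q_k^2\le p_k|P_k(S-\langle S\rangle I)x|^2$. So the last sum is at most $\|S\|^2$. By (5) and (8),
$$\overline{\mathcal L_1p_k}=v(1/K-p_k)-4b^2\,\overline{jj_k}+4b^2p_k\,\overline{j^2}+O_K(\eta).$$

The $g_k$ are constant along orbits. We multiply the three terms by $g_k$ and sum them in turn.

*First term.* Since $\sum(p_k-1/K)=0$,
$$\sum_kg_k(p_k-1/K)=\sum_k(p_k-1/K)\log\frac{Kp_k+1}2\ge p_*\log K-2.$$
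Indeed, every term of the second sum is nonnegative. The term with $p_k=p_*$ is at least $p_*\log K+p_*\log(p_*/2)-1$, and $p_*\log(p_*/2)\ge-1$.

*Second term.* We have $p_k|g_k|\le1$. With $p_0=p_{K+1}=0$, (5) gives
$$\sum_k|g_k|\,|\overline{jj_k}|\le\sum_k(p_{k-1}+p_k+p_{k+1})+O_K(\eta)\le3+O_K(\eta).$$

*Third term.* We have $\overline{j^2}\sum_kp_kg_k\le\log2$.

Together these give
$$\overline{\mathcal L_1\Psi}\le C-v\,p_*\log K+O_K(\eta),\tag{10}$$
with $C$ independent of $K$. Now take
$$V=\log|x|-\frac{3b^2}{v\log K}\,\Psi.$$
The terms in $p_*$ from (9) and (10) cancel. Since $v\ge1/(2C_0)$,
$$\overline{\mathcal L_1V}\ge\Lambda-\frac C{\log K}-O_K(\eta)\qquad\text{for every }x\ne0.\tag{11}$$

Choose $K$ large, then $\eta$ small, then $T$ large, so that the errors in (9) and (11) are at most $\varepsilon/2$ for large $n$.

Both $\mathcal L_1V$ and $\mathcal L_1\log|x|$ are smooth functions of $O(K)$ Rayleigh quotients of uniformly bounded matrices. The only denominators and arguments of logarithms are $p_k+1/K\ge1/K$. Their $C^2$ norms are therefore $O_K(1)$, independently of $n$. Lemma 4.3 gives (4) once $\varrho_0^2\,T\,O_K(1)\le\varepsilon/2$. ∎

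## Appendix C: Proof of Theorem 6.3

All constants and $o(1)$ terms depend only on $C_0$, and limits are as $\varrho\to\infty$. Note that $C_0^{-4}\le\gamma\le C_0^4$.

Measure time in units of $\varrho^{-2}$, and put $w=\phi/\varrho^2$ and $\delta=\varrho^{-4}$. System (2) becomes
$$dw=-(\delta Ay+\sqrt\delta\,\kappa Mw)\,dt+Mw\,dB,\qquad dy=A^\top w\,dt.$$
Set $L=\log(1/\delta)$, $T=L^3$ and $\|X\|_*=|y|+L^2|w|$. We will show that
$$\mathbb E\log\|X_T\|_*\le-(2-o(1))\,\gamma\,\delta TL\qquad\text{whenever }\|X_0\|_*=1.\tag{12}$$

### C.1 The Propagator

For $s\le t$ write $l=t-s$ and $b=B_t-B_s$. Define
$$Z_{t,s}=\exp\big(Mb-(\tfrac12M^2+\sqrt\delta\,\kappa M)l\big),\qquad z_{t,s}=\max_{1/C_0\le\mu\le C_0}e^{\mu b-\mu^2l/2}.$$
Then $0\preceq Z_{t,s}\preceq z_{t,s}I$. Variation of constants gives
$$w_t=Z_{t,0}w_0-\delta\int_0^tZ_{t,s}Ay_s\,ds,\qquad y_t=y_0+\int_0^tA^\top w_s\,ds.\tag{13}$$

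Put $z_-=1/(\delta T^3)$ and $z_+=T^4/\delta$. We claim that
$$\mathbb Ez_{t,s}\le C(1+\sqrt l),\qquad \mathbb E[z_{t,s};\,z_-<z_{t,s}\le z_+]\le\frac{C\log L}{\sqrt l}.\tag{14}$$
Since $z_{t,s}\le e^{b^2/(2l)}$, its product with the density of $b$ is at most $(2\pi l)^{-1/2}$.

For the first bound, integrate this over $b/l\in[1/C_0,C_0]$. Outside that range the maximizing $\mu$ is an endpoint, and each endpoint exponential has mean one. For the second bound, $\log z_{t,s}$ increases in $b$ with slope at least $1/C_0$. So the relevant interval of $b$ has length at most $C_0\log(z_+/z_-)=21C_0\log L$.

Let $\mathcal G$ be the event that, for $0\le s\le t\le T$, we always have $z_{t,s}\le z_+$, and we have $z_{t,s}\le\delta$ whenever $l\ge C_1L$. For a large constant $C_1$,
$$\mathbb P(\mathcal G^c)\le C\delta/T.\tag{15}$$
To see this, cover the time triangle by $O(T^2)$ unit squares. The function $z$ is submultiplicative over consecutive time intervals, and its supremum within one unit interval has bounded mean. Independence of increments and (14) give $\mathbb E\sup z_{t,s}\le CT^{5/2}$. Markov's inequality then handles the first condition.

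By Gaussian tails on the same squares, $b\le l/(4C_0)$ for all $l\ge C_1L$, outside an event of probability $CT^2e^{-cC_1L}$. In that case $z_{t,s}\le e^{-l/(4C_0^2)}\le\delta$, which is the second condition.

### C.2 Integrals of the Propagator

With double integrals taken over $0\le s\le t\le T$, define
$$I_0=\int_0^Tz_{t,0}\,dt,\qquad I_1=\int_0^Tz_{T,s}\,ds,$$
$$k_0=\iint z\,\mathbf 1_{z\le z_-},\qquad k_1=\iint z\,\mathbf 1_{z>z_-},\qquad \Gamma=\iint Z\,\mathbf 1_{z\le z_-}.$$
We always have $\delta\|\Gamma\|\le\delta k_0\le1/T$. On $\mathcal G$, lags above $C_1L$ contribute at most $\delta T^2$ to $I_0,I_1,k_0$, and nothing to $k_1$. Integrating (14) over the shorter lags gives
$$\mathbb E[I_0+I_1;\mathcal G]\le CL^{3/2},\qquad \mathbb E[k_0;\mathcal G]\le CTL^{3/2},\qquad \mathbb E[k_1;\mathcal G]\le CT\sqrt L\log L.\tag{16}$$

Let $\mu$ be an eigenvalue of $M$ and $\xi$ a standard Gaussian. Shifting the mean of $b$ gives
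$$\mathbb E[e^{\mu b-\mu^2l/2};\,z_{t,s}\le z_-]\ge\mathbb P\big((\mu\sqrt l+\xi)^2\le2\log z_-\big).$$
Since $\log z_-\sim L$, for each fixed $\eta>0$ the right side tends to one uniformly over $l\le(2-\eta)L/\mu^2$. So does the factor $e^{-\sqrt\delta\kappa\mu l}$. The matrix $\Gamma$ is diagonal in an eigenbasis of $M$, and therefore
$$\mathbb E\Gamma\succeq(2-o(1))\,TL\,M^{-2}.\tag{17}$$

### C.3 A Pathwise Inequality

Write $u=L^2|w_0|$ and $y_0=(1-u)e$ with $|e|=1$. Put $\zeta=I_0|w_0|$. We claim that on $\mathcal G$,
$$\log\|X_T\|_*\le-u-(1-u)\,\delta\,e^\top A^\top\Gamma Ae+C\Big(\zeta+\delta k_1+\frac{\delta k_0}T+L^2\delta I_1+\delta\Big).\tag{18}$$

Let $m=\sup_{t\le T}|y_t|$. By (13) and Gronwall's inequality,
$$m\le(1+C\zeta)\exp\big(C\delta(k_0+k_1)\big),\qquad L^2|w_T|\le\delta+CL^2\delta I_1m.\tag{19}$$

*Case $\zeta+\delta k_1>1$.* By (19), $\log\|X_T\|_*\le C(\zeta+\delta k_1+L^2\delta I_1)$. The two negative terms in (18) are bounded in absolute value, so (18) follows after enlarging $C$.

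*Case $\zeta+\delta k_1\le1$.* Now $m\le C$, and (13) gives $\sup_t|y_t-y_0|\le C(\zeta+\delta k_0+\delta k_1)$. Substituting this back into (13),
$$y_T=y_0-\delta A^\top\Gamma Ay_0+O\big(\zeta+\delta k_1+(\delta k_0)^2\big).$$
Moreover,
$$|e-\delta A^\top\Gamma Ae|\le1-\delta\,e^\top A^\top\Gamma Ae+C(\delta k_0)^2,\qquad (\delta k_0)^2\le\delta k_0/T.$$
Adding the bound on $w_T$ from (19) and using $\log x\le x-1$ proves (18).

### C.4 Conclusion

We first bound the contribution of $\mathcal G^c$. In the rescaled time, $\log|(\phi,y)|$ has bounded drift and diffusion by (3). The Euclidean norm and $\|\cdot\|_*$ differ by a factor of at most $\exp(CL)$. Thus $\log\|X_T\|_*$ is at most $CT$ plus a continuous martingale with quadratic variation at most $CT$. Its Gaussian tail and (15) give
$$\mathbb E[\log^+\|X_T\|_*;\mathcal G^c]\le CT\,\mathbb P(\mathcal G^c)+C\exp(-cT)\le C\delta.$$
Restricting $\delta\,\mathbb E\Gamma$ to $\mathcal G$ also changes it by at most $C\delta$.

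Now take expectations in (18), using (16) and (17):
$$\mathbb E\log\|X_T\|_*\le-u\big(1-CL^{-1/2}\big)-(1-u)(2-o(1))\gamma\,\delta TL+C\delta L^{7/2}\log L.$$
Since $TL=L^4$ and $\delta TL\to0$, this proves (12).

By homogeneity and the Markov property, for $t$ a multiple of $T$,
$$\mathbb E_x\log|X_t|\le\log|x|-(2-o(1))\gamma\,\delta L\,t+CL.$$
The function $V(x)=t^{-1}\int_0^t\mathbb E_x\log|X_s|\,ds$ is logarithmic. It is smooth because the fundamental matrix of (2) and its inverse have moments of all orders. The rescaled generator maps $V$ to $t^{-1}(\mathbb E_x\log|X_t|-\log|x|)$.

Let $t\to\infty$ and return to the original time, which multiplies rates by $\varrho^2$. We obtain
$$\lambda^+\le-(2-o(1))\,\gamma\,\varrho^2\delta L=-(8-o(1))\,\gamma\,\frac{\log\varrho}{\varrho^2}.\qquad∎$$

## Appendix D: Proof of Corollary 7.1

Every point with $\phi=0$ and $W\theta=0$ satisfies Assumption 3.1, with the same $M$ and with $A=h_1'(0)\,s\,(WW^\top)^{1/2}$.

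The empirical eigenvalue law of $WW^\top$ converges a.s. to an atomless Marchenko–Pastur law. Its extreme eigenvalues converge a.s. to $(\sqrt2\pm1)^2$ (Bai & Silverstein, 2010). Conditionally on its eigenvalues, $WW^\top$ is a Haar conjugate of a diagonal matrix. So Assumption 6.1 holds conditionally, with $N=0$.

Part 1 follows from Theorem 6.2 with $\varepsilon=\frac18$, Theorem 6.3, and Proposition 4.2.

For part 2, measure time in units of $1/s$. The coupling becomes $\frac12(WW^\top)^{1/2}$, the gain becomes $\varrho=\varrho_1/\sqrt s$, and the curvature becomes $\kappa=1/(2s)=\varrho^2/(2\varrho_1^2)$. Theorem 6.2 applies once $s$ is large. In the original time it gives
$$\Big|\lambda^\pm-\Big(\frac{\varrho_1^2}4-\frac12\Big)\Big|\le\varepsilon\varrho_1^2,$$
which determines the sign when $\varepsilon$ is small. Theorem 6.3, with $C_0$ depending on $s$, covers large gains.

At gain zero, consider an eigenvector of the drift matrix whose eigenvalue has nonnegative real part. Since $R$ is skew-symmetric and $\kappa M\succ0$, it must have $\phi=0$. Then $Ay=0$, so the vector is zero. The drift matrix is therefore Hurwitz, and half the logarithm of a quadratic Lyapunov function shows that $\lambda^+<0$.

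Finally, in the repelling cases, countably many neighborhoods from Definition 4.1 cover the equilibrium set. This proves the last assertion. ∎
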